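# Optimal Relative-Error Sketches from Input Rows and Dense Rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batched Frequent Directions algorithms such as r-BKIFD keep two objects in memory: $b$ rows of the input $A\in\mathbb R^{n\times d}$ and a dense matrix with $\ell$ rows. Their error bounds are additive. We ask for the best *relative* error with which such a memory can report $\|Ax\|^2$ in an arbitrary fixed direction $x$. For failure probability $e^{-t}$ and $\beta=1+b/d$, the answer is
$$\Theta\left(\sqrt{\frac1\beta\,\min\Big\{1,\frac{t}{\ell+\beta}\Big\}}\right).$$
In particular, $O(d\sqrt t/\varepsilon)$ rescaled rows of any matrix give relative error $\varepsilon$. If each row has at most $z$ nonzeros, $O(d\sqrt{zt}/\varepsilon)$ words suffice. Sketches with this $1/\varepsilon$ dependence were known for graph Laplacians, with extra polylogarithmic factors. For graphs we obtain the optimal number of edges and, at high success probability, the optimal number of bits. We also give one-pass versions.

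**Index Terms:** Matrix sketching, Frequent Directions, quadratic forms, spectral sparsification, streaming algorithms.

## I. Introduction

Matrix sketching replaces a tall matrix $A$ by a small matrix $B$ with $B^TB\approx A^TA$. Frequent Directions (FD) [1], [2] does this in one pass with $\ell$ dense rows. The r-BKIFD algorithm of Wang, Yi, Liao and Wang [3] accelerates FD by buffering a batch of input rows, compressing it by Block Krylov Iteration, and merging the result into the sketch. Their batches are large, typically $d$ or $2d$ rows, which is affordable when the rows are sparse.

The memory of r-BKIFD thus holds many input rows next to a few dense rows. Only the dense rows reach the output, and their error bound is the same additive quantity in every direction. Such a bound says little about directions in which $\|Ax\|$ is small, for example the residual of a good regression fit. This suggests a question.

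> If the input rows and the dense rows are both used as the sketch, what relative accuracy can they achieve together?

We call a random summary of $A$ an **$(\varepsilon,\delta)$-sketch** if it yields estimates $\widehat Q(x)$ such that, for each fixed $x$,
$$\mathbb P\left(\big|\widehat Q(x)-\|Ax\|^2\big|>\varepsilon\|Ax\|^2\right)\le\delta .$$
We write $t=\log(1/\delta)$. A **$(b,\ell)$-summary** is a matrix $B=[S;P]$ in which $S$ consists of at most $b$ rescaled rows of $A$ and $P$ has at most $\ell$ arbitrary rows. Its estimate is $\|Bx\|^2$.

Each part has a classical guarantee. Spectral sparsification [4] gives error $O(\sqrt{d/b})$ from $S$ alone, and random projection gives error $O(\sqrt{t/\ell})$ from $P$ alone. Both need memory proportional to $1/\varepsilon^2$. Our contributions are as follows.

1. We determine the optimal error of a $(b,\ell)$-summary up to a constant factor. The two classical errors can be *multiplied*. Moreover, carefully chosen input rows perform as if $b/d$ dense rows came with them.
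2. For matrices with sparse rows, we prove a matching lower bound against arbitrary data structures. In a broad range, the upper and lower bounds agree in bits.
3. We give one-pass algorithms whose overhead is $O(\log^{3/2}(2+n/d))$.

**Notations.** The rows of $A$ are $a_i^T$, $H=A^TA$, and $Q(x)=\|Ax\|^2$. A row is $z$-sparse if it has at most $z$ nonzeros. We use $\preceq$ for the semidefinite order and $M^+$ for the pseudoinverse. A random vector $Y$ has *variance proxy* $\sigma^2$ if $\mathbb E e^{\langle\theta,Y\rangle}\le e^{\sigma^2\|\theta\|^2/2}$ for all $\theta$. A word holds one real number or one index. The letters $c,C$ denote positive absolute constants. Throughout, $\varepsilon\le1$ and $\delta\le1/4$. A graph on $d$ vertices is identified with its weighted incidence matrix, so that $H$ is its Laplacian.

## II. Related Work

### A. Frequent Directions

FD guarantees $\|A^TA-B^TB\|_2\le\|A-A_k\|_F^2/(\ell-k)$, where $A_k$ is the best rank-$k$ approximation [2]. Buffers of sparse rows are used in [5] and [3] to save time. These guarantees are additive and uniform in $x$, so they are incomparable with ours.

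Huang [6] improves FD by randomly sketching the part that the shrinkage step removes. Hutch++ [7] reduces $1/\varepsilon^2$ to $1/\varepsilon$ in trace estimation by randomizing only a residual. Our first algorithm applies this principle to the residual of a spectral sparsifier.

### B. Sketches of Quadratic Forms

Preserving all directions at once is possible with $O(d/\varepsilon^2)$ rows [4], and requires $\Omega(d\log d/\varepsilon^2)$ bits even for graphs [8]. Andoni et al. [9] studied the fixed-direction model. They showed that general positive semidefinite matrices still need $\Omega(d/\varepsilon^2)$ bits. For Laplacians they gave sketches of size $\widetilde O(d/\varepsilon^{1.6})$ and a lower bound of $\Omega(d/\varepsilon)$ bits.

Jambulapati and Sidford [10] reached $\widetilde O(d/\varepsilon)$ for Laplacians and their pseudoinverses. Chu et al. [11] showed that the sketch can be a reweighted subgraph. Later constructions use discrepancy theory [12], [13] or work in one pass [14]. These results rely on graph decompositions and lose polylogarithmic factors. For general matrices with $z\ge3$, we know of no earlier bound below $d\min\{d,z/\varepsilon^2,t/\varepsilon^2\}$ words.

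### C. Vector Balancing

Balancing feature vectors is a known route to coresets with additive error [15], [16]. Our second algorithm follows it, using the Gram–Schmidt walk [17]. Whitening the rows and starting the walk at their leverage scores makes the error relative. The one-pass versions use the standard merge-and-reduce scheme [18].

## III. The Proposed Algorithms

The first algorithm takes a sparsifier that slightly *underestimates* the covariance matrix. The missing part is then positive semidefinite and small in every direction, and the dense rows are spent on it alone. The subroutines of both algorithms are stated in Section IV.

**Algorithm 1: Split$(M,\eta,\ell)$**

1. Compute $S$ from $M$ by Lemma 1.
2. Set $R=M^TM-S^TS$.
3. Draw $G\in\mathbb R^{\ell\times d}$ with independent standard Gaussian entries.
4. Return $S$ and $P=GR^{1/2}/\sqrt\ell$.

The second algorithm uses no dense rows. It keeps each row with the usual leverage-score probability, but correlates the choices.

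**Algorithm 2: Thin$(M,\gamma)$**

1. For each nonzero row $a_i^T$ of $M$, set $\tilde a_i=((M^TM)^+)^{1/2}a_i$, $\tau_i=\|\tilde a_i\|^2$ and $p_i=\min\{1,\tau_i/\gamma\}$.
2. For the rows with $p_i<1$, form the unit vectors $v_i=(\tilde a_i\tilde a_i^T/\tau_i,\,1)/\sqrt2\in\mathbb R^{d^2+1}$.
3. Apply Lemma 2 to these vectors with $\chi_i^0=2p_i-1$.
4. Return the matrix $S$ of rows $a_i^T/\sqrt{p_i}$ for which $p_i=1$ or $\chi_i=1$.

Either procedure can be run on a stream of batches.

**Algorithm 3: One-pass sketch**

1. Start with $P=0$ and empty buffers $S_0,S_1,\dots$.
2. For each batch, let $S$ be the batch and set $j=0$. While $S_j$ is occupied:
   - apply Split or Thin to $[S_j;S]$, and call the returned input rows $S$;
   - if Split is used, add its dense output to $P$;
   - empty $S_j$ and increase $j$.

   Then store $S$ in $S_j$.
3. Return all occupied buffers stacked on $P$.

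## IV. Error Bounds

We use three published results. All proofs are in the Appendix.

**Lemma 1** (Batson, Spielman and Srivastava [4]). *For $M$ with $d$ columns and $0<\eta\le1$, a deterministic polynomial-time algorithm finds a matrix $S$ of at most $C_0d/\eta^2$ rescaled rows of $M$ with*
$$(1+\eta)S^TS\preceq M^TM\preceq(1+2\eta)S^TS. \tag{1}$$
*The squared scale factors can be taken to be integer multiples of $\eta/16$.*

For the last sentence, first obtain (1) with $3\eta/2$ in place of $2\eta$, and then round the squared factors down. This loses at most $(\eta/16)M^TM$, while $(1+3\eta/2)^{-1}-(1+2\eta)^{-1}\ge\eta/15$.

**Lemma 2** (Gram–Schmidt walk [17]). *Given vectors $v_i$ of norm at most one and numbers $\chi_i^0\in[-1,1]$, a randomized polynomial-time algorithm finds signs $\chi_i$ such that $\sum_i(\chi_i-\chi_i^0)v_i$ has variance proxy $40$.*

**Lemma 3** (Sign patterns [19], [20]). *A family of $m$ real polynomials of degree at most two in $v\le m$ variables takes at most $(Cm/v)^v$ sign patterns in $\{-,0,+\}^m$.*

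### A. Error Bounds for Split and Thin

**Theorem 1.** *Let $A$ be any matrix with $d$ columns.*

*(a) If $\ell\ge t$, then Split$(A,\eta,\ell)$ is a $(14\eta\sqrt{t/\ell},\delta)$-sketch with at most $C_0d/\eta^2$ input rows.*

*(b) Run Thin with $\gamma=\varepsilon/(9\sqrt t)$, and discard the output if it has more than $18d\sqrt t/\varepsilon$ rows. The result is an $(\varepsilon,\delta)$-sketch.*

### B. The Optimal Error

Let $\varepsilon^*(d,b,\ell,\delta)$ be the infimum of those $\varepsilon$ for which every matrix with $d$ columns has a random $(b,\ell)$-summary that is an $(\varepsilon,\delta)$-sketch.

**Theorem 2.** *Let $\beta=1+b/d$. If $\delta\le e^{-10}$ and $\ell+\beta\le cd$, then*
$$\varepsilon^*(d,b,\ell,\delta)=\Theta\left(\sqrt{\frac1\beta\,\min\Big\{1,\frac{t}{\ell+\beta}\Big\}}\right).$$

**Remark 1.** Some restriction on $\ell+\beta$ is necessary, since $d$ dense rows or $d(d+1)/2$ rescaled input rows represent $H$ exactly. Below that scale, dense rows start to help when $\ell$ exceeds both $t$ and $b/d$. Letting $\delta\to0$ shows that, in the worst case, they do not help a relative guarantee that is uniform in $x$.

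When $\ell=0$, the hard matrix can be taken to be a graph.

**Corollary 1.** *For $\varepsilon,\delta\le c$ and $d\ge C$, the worst-case number of edges needed by a reweighted subgraph that is an $(\varepsilon,\delta)$-sketch is*
$$\Theta\left(d\min\{d,\ 1/\varepsilon^2,\ \sqrt t/\varepsilon\}\right).$$

### C. The Optimal Space for Sparse Rows

We now allow any data structure, with a decoder that may share random bits with the encoder. Call $A$ *bounded* if it has $d^{O(1)}$ rows and integer entries of size $d^{O(1)}$.

**Theorem 3.** *Let $\varepsilon\le c$, $d\ge C$ and $2\le z\le d$. Consider $(\varepsilon,\delta)$-sketches of matrices with $z$-sparse rows.*

*(a) Set*
$$\Psi=\min\left\{d,\ \frac z{\varepsilon^2},\ \frac t{\varepsilon^2},\ \frac{\sqrt{zt}}\varepsilon\right\}.$$
*Then $O(d\Psi)$ words suffice, and $\Omega(d\Psi)$ bits are necessary even for bounded matrices.*

*(b) Set $\zeta=z\log d$. Suppose that $z,1/\varepsilon\le d^{1/4}$ and $t\ge\max\{\log d,\varepsilon^2\zeta\}$. Then the optimal size for bounded matrices is*
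$$\Theta\left(d\min\left\{\frac\zeta{\varepsilon^2},\ \frac{\sqrt{\zeta t}}\varepsilon\right\}\right)\ \text{bits}.$$

*For $z=2$, both parts also hold for graphs with integer weights of size $d^{O(1)}$.*

**Corollary 2.** *For $d^{-1/4}\le\varepsilon\le c$ and $\delta=1/d$, the optimal size of a Laplacian sketch of such a graph is $\Theta(d\log d/\varepsilon)$ bits.*

**Remark 2.** The upper bounds also hold for the queries $x^TH^+x$, which include leverage scores and effective resistances. The dense part uses only that the decoder knows a matrix related to $H$ as $S^TS$ is in (1). The matrix $(S^TS)^+/((1+\eta)(1+2\eta))$ is related to $H^+$ in the same way.

### D. Error Bounds in One Pass

**Theorem 4.** *Let $n$ be a known bound on the number of rows, and set $L=1+\lfloor\log_2\lceil n/d\rceil\rfloor$. With suitable parameters, Algorithm 3 returns an $(\varepsilon,\delta)$-sketch within either of the following budgets.*

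*(a) With Split, it holds $O(L^{3/2}d\sqrt{zt}/\varepsilon)$ words, if the rows are $z$-sparse and $\varepsilon^2z\le t\le z/\varepsilon^2$.*

*(b) With Thin, it holds $O(L^{3/2}d\sqrt t/\varepsilon)$ input rows and no dense rows.*

The range in (a) is exactly the range in which $\sqrt{zt}/\varepsilon$ is at most both $z/\varepsilon^2$ and $t/\varepsilon^2$.

### E. Comparison with Existing Algorithms

Table I lists the bounds in the ranges where the new terms are the smallest.

**TABLE I.** Sizes of $(\varepsilon,\delta)$-sketches.

| Resource | Earlier upper bound | This work | Lower bound here |
|---|---|---|---|
| Rows of any matrix | $O(d/\varepsilon^2)$ [4] | $O(d\sqrt t/\varepsilon)$ | matching |
| Edges of a graph, small constant $\delta$ | $d\,\mathrm{polylog}(d)/\varepsilon$ [11]–[13] | $O(d/\varepsilon)$ | matching |
| Words, $z$-sparse rows, $z\ge3$ | $O(d\min\{z,t\}/\varepsilon^2)$ | $O(d\sqrt{zt}/\varepsilon)$ | as many bits |
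| Bits for a graph, $\delta=1/d$ | $d\,\mathrm{polylog}(d)/\varepsilon$ [10] | $O(d\log d/\varepsilon)$ | matching |

### F. Complexity Analysis

All our algorithms run in polynomial time in exact arithmetic. They are slower than r-BKIFD and than the nearly linear-time algorithm of [10].

The merges in Algorithm 3 need no $d\times d$ workspace. The algorithm of Lemma 1 uses only the numbers $a^TN^+a$ and $\|MN^+a\|^2$ and their sums over rows $a$, where $N$ is a positive semidefinite combination of $M^TM$ and the current $S^TS$. Conjugate gradients computes them in at most $d$ steps with $O(d)$ extra words. The walk of Lemma 2 solves least-squares problems in the $v_i$. These can be solved in the same way, recomputing each $\langle v_i,v_j\rangle$ on demand.

The square root in Split can be replaced by Krylov iteration. By (1), $K=(S^+)^TRS^+/\eta$ has spectrum in $[1,2]$ on the range of $S$. Truncating the Taylor series of the square root at $3/2$ gives a polynomial $\phi$ of degree $O(\log(2/\varepsilon))$ with $|\phi(y)^2/y-1|\le\varepsilon$ on $[1,2]$. For standard Gaussian $g$, the vector $\sqrt\eta\,S^T\phi(K)g$ has covariance between $(1-\varepsilon)R$ and $(1+\varepsilon)R$. Generating the rows of $\sqrt\ell\,P$ in this way at most triples the error.

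## V. Conclusion

We determined the relative accuracy of a sketch made of $b$ input rows and $\ell$ dense rows. The answer shows that sketches with a $1/\varepsilon$ dependence need no graph structure, and it gives their optimal size.

Two gaps remain. At constant failure probability, our upper and lower bounds *in bits* differ by a factor of $\sqrt{\log d}$ in the main range. We also do not know whether one pass requires any of the overhead $L^{3/2}$. The results are theoretical, and we report no experiments.

## Appendix: Proofs

We use the standard chi-square bound: for $\ell\ge t$,
$$\mathbb P\left(|\chi^2_\ell/\ell-1|>7\sqrt{t/\ell}\right)\le\delta. \tag{2}$$

### Proof of Theorem 1

(a) By (1), $0\preceq R\preceq2\eta H$. The rows of $P$ are independent $\mathcal N(0,R/\ell)$ vectors. Hence $\|Bx\|^2-Q(x)$ is distributed as $(x^TRx)(\chi^2_\ell/\ell-1)$, and (2) gives the claim.

(b) Consider Thin$(M,\gamma)$ for a general $M$. For rows with $p_i<1$, let $I_i=(1+\chi_i)/2$ indicate that row $i$ is kept. By Lemma 2,
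$$Y=\sum_{i:\,p_i<1}(I_i-p_i)\left(\tilde a_i\tilde a_i^T/\tau_i,\ 1\right)$$
has variance proxy $20$.

If $Mx=0$, then $Sx=0$. Otherwise let $y=(M^TM)^{1/2}x/\|Mx\|$. This is a unit vector with $\tilde a_i^Ty=a_i^Tx/\|Mx\|$. Since $1/p_i=\gamma/\tau_i$ whenever $p_i<1$,
$$\frac{\|Sx\|^2-\|Mx\|^2}{\|Mx\|^2}=\sum_{i:\,p_i<1}\frac{I_i-p_i}{p_i}(\tilde a_i^Ty)^2=\gamma\,\langle(yy^T,0),Y\rangle .$$
As $\|yy^T\|_F=1$, we conclude that
$$\|Sx\|^2-\|Mx\|^2\ \text{ has variance proxy }\ 20\gamma^2\|Mx\|^4. \tag{3}$$
The number of kept rows is $\sum_ip_i$ plus the last coordinate of $Y$, and $\sum_ip_i\le d/\gamma$. Thus, for $\rho>0$,
$$\mathbb P\left(S\text{ has more than }d/\gamma+\rho\text{ rows}\right)\le e^{-\rho^2/40}. \tag{4}$$
Take $M=A$, $\gamma=\varepsilon/(9\sqrt t)$ and $\rho=9\sqrt t$. Then $d/\gamma+\rho\le18d\sqrt t/\varepsilon$. The total failure probability is at most $3e^{-81t/40}\le3\delta^2\le\delta$. ∎

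### The Hard Matrices

Both lower bounds use one family of matrices. Let $w,u\le D$ be powers of four, and let $r\ge1$ satisfy $2Dr\le d$. Form $\lfloor d/(2Dr)\rfloor$ disjoint blocks of coordinates. Each block has $Dr$ *hubs* $e_h$ and $Dr$ *leaves* $f_{j,a}$, where $j\in[D]$ and $a\in[r]$. There are at least $d/4$ hubs in total.

For each hub $h$ and each $j\in[D]$, choose a *label*
$$\pi_{hj}\in\{\pm f_{j,1},\dots,\pm f_{j,r}\}$$
in the block of $h$. Partition $[D]$ into intervals $g$ of length $w$. For every hub and interval, $A$ has the row
$$\sqrt w\,e_h+\sum_{j\in g}\pi_{hj}.$$
This matrix is bounded and has $(w+1)$-sparse rows. If $w=1$ and all labels have a minus sign, it is a simple graph. For every $y$ supported on the leaves,
$$Q(e_h)=D,\qquad e_h^THy=\sqrt w\sum_j\langle\pi_{hj},y\rangle. \tag{5}$$
To define the queries, partition $[D]$ also into intervals $J$ of length $u$. A choice $\sigma=(\sigma_j)_{j\in J}$ of admissible labels gives the unit vector $y_\sigma=u^{-1/2}\sum_{j\in J}\sigma_j$.

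### Proof of Theorem 2

*Upper bound.* The empty summary has error $1$. By (2), $P=GH^{1/2}/\sqrt\ell$ has error $7\sqrt{t/\ell}$ when $\ell\ge t$. These two bounds settle the case in which $\beta$ is at most a constant.

For larger $\beta$, put $\eta=\sqrt{C_0d/b}$. If $t\ge\max\{\ell,\beta\}$, Lemma 1 alone gives error $2\eta=O(\beta^{-1/2})$. Otherwise, if $\ell\ge\beta$, Theorem 1(a) gives $O(\sqrt{t/(\beta\ell)})$. In the remaining case, Theorem 1(b) gives $O(\sqrt t/\beta)$.

*Lower bound.* We first choose a sign matrix by the counting method of [21]. There is a constant $c_1>0$ such that, for all $D\ge1/c_1$, some $W\in\{\pm1\}^{D\times D}$ has these properties:

- $\|W\|_2\le C\sqrt D$.
- Every real $K$ of rank at most $c_1D$ has $W_{hj}K_{hj}\le0$ for at least $D^2/4$ entries.

Indeed, the entries of such a $K$ are quadratic polynomials in $2\lfloor c_1D\rfloor D$ variables. By Lemma 3 they take at most $e^{D^2/16}$ sign patterns if $c_1$ is small. For a uniformly random $W$, Hoeffding's inequality shows that a given pattern violates the second property with probability at most $e^{-D^2/8}$. The first property holds with probability at least $1/2$ by the standard norm bound for sign matrices. Hence $W$ exists.

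Let $D$ be the least power of four with $D\ge\max\{32,1/c_1\}(\ell+\beta)$. The hypothesis gives $2D\le d$. Let $w$ and $u$ be the largest powers of four not exceeding $D/(32\beta)$ and $\min\{t,D\}$, respectively. Use the hard matrix with $r=1$ and $\pi_{hj}=W_{hj}f_{j,1}$ in every block.

Fix any $(b,\ell)$-summary and put $E=B^TB-H$. Let $\Lambda\ge dD/4$ be the number of hub–leaf pairs that lie in a common block. The rows of $S$ touch at most $bw\le\Lambda/8$ of these pairs. On an untouched pair,
$$E_{hj}=(P^TP)_{hj}-\sqrt w\,W_{hj}.$$
Every submatrix of $P^TP$ has rank at most $\ell\le c_1D$. Therefore at least $\Lambda/4-\Lambda/8=\Lambda/8$ pairs satisfy $|E_{hj}|\ge\sqrt w$.

It follows that at least a $1/16$ fraction of the choices $(h,J)$ contain at least $u/16$ such pairs. For each of these, matching the signs of $\sigma$ to those of $E$ gives $e_h^TEy_\sigma\ge\sqrt{wu}/16$. By polarization, one of the two vectors $x=e_h\pm y_\sigma$ then satisfies
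$$|x^TEx|\ge\sqrt{wu}/8. \tag{6}$$
So (6) holds with probability at least $2^{-u}/16$ when $x=e_h+y_\sigma$ and $(h,J,\sigma)$ is uniform. Since $u\le t$ and $t\ge10$, this exceeds $\delta$. By averaging, for any random summary some fixed $x$ of this form satisfies (6) with probability greater than $\delta$.

On the other hand, $Q(y_\sigma)=\sum_g\|W_{:,g}(y_\sigma)_g\|^2\le\|W\|_2^2$, so $Q(x)\le CD$. Consequently
$$\varepsilon^*\ge c\,\frac{\sqrt{wu}}D\ge c'\sqrt{\frac{\min\{t,D\}}{\beta D}} .$$
As $D=\Theta(\ell+\beta)$, the theorem follows. ∎

### Proof of Corollary 1

The upper bounds come from keeping all edges, from Lemma 1, and from Theorem 1(b).

For the lower bound we may assume $\beta\le cd$. Repeat the last proof with $\ell=0$, $w=1$ and $W_{hj}=-1$. The matrix is then a disjoint union of complete bipartite graphs. Every untouched pair has $|E_{hj}|=1$, and $Q(y_\sigma)=D$, so neither property of $W$ is needed. With $D=\Theta(\beta)$ we obtain $\varepsilon\ge c\sqrt{\min\{t,\beta\}}/\beta$. Solving for $\beta$ gives the claim. ∎

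### Proof of Theorem 3

*Upper bound in (a).* The first three terms of $\Psi$ are attained by storing $H$, by Lemma 1, and by random projection. If the fourth term is the smallest, then $\varepsilon^2z\le t\le z/\varepsilon^2$. Apply Theorem 1(a) with
$$\eta^2=\varepsilon\sqrt{z/t}\le1,\qquad \ell=\lceil196\sqrt{zt}/\varepsilon\rceil\ge t .$$
The error is at most $\varepsilon$, and the size is $O(dz/\eta^2+d\ell)=O(d\sqrt{zt}/\varepsilon)$.

*Upper bound in (b).* We take $\eta$ to be a power of two with $\eta\ge\varepsilon/4$. Each squared scale factor in Lemma 1 is a multiple of $\eta/16$. It is also at most $\operatorname{tr}H=d^{O(1)}$, because nonzero rows have norm at least one. So $S$ takes $O(d\zeta/\eta^2)$ bits, and the same holds for weighted graphs. If $t\ge\zeta/\varepsilon^2$, store only $S$, with $\varepsilon/4\le\eta\le\varepsilon/2$.

Otherwise we also store a dense part, using $O(1)$ bits per entry. Put
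$$N=(S^TS)^{1/2},\qquad K=N^+RN^+/\eta+(I-NN^+).$$
By (1), $I\preceq K\preceq2I$ and $\eta NKN=R$.

Draw $g\sim\mathcal N(0,K-I/4)$ and round its coordinates independently by the triangular dither rule [22]. Explicitly, write $g_i=k+f$ with $k$ an integer and $|f|\le1/2$. Set $\xi_i=k\pm1$ with probabilities $\frac12(f\pm\frac12)^2$, and $\xi_i=k$ otherwise. Given $g$, the integer $\xi_i$ has mean $g_i$ and variance exactly $1/4$, and it lies in an interval of length two. Hence $\mathbb E\xi\xi^T=K$. By Hoeffding's lemma, $\xi$ has variance proxy $3$.

Let $\Xi$ have $\ell\ge t$ independent rows distributed as $\xi$. Store $S$ and $\Xi$. The decoder forms $P=\sqrt{\eta/\ell}\,\Xi N$. Then $\mathbb E\|Px\|^2=x^TRx$. Bernstein's inequality for squares of subgaussian variables gives
$$\big|\|Px\|^2-x^TRx\big|\le C\eta\sqrt{t/\ell}\,\|Nx\|^2\le C\eta\sqrt{t/\ell}\;Q(x)$$
with probability at least $1-\delta/2$.

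A union bound over sign matrices gives
$$\mathbb P\Big(\sum_{i,j}|\Xi_{ij}|>4d\ell\Big)\le2^{d\ell}e^{-8d\ell/3}\le\delta/2 .$$
We declare failure on this event. Otherwise a unary code stores $\Xi$ in $O(d\ell)$ bits. Finally, take the largest $\eta$ with $\eta^2\le\varepsilon\sqrt{\zeta/t}$, and $\ell=\lceil C\sqrt{\zeta t}/\varepsilon\rceil$ with $C$ large. The error is at most $\varepsilon$ and the size is $O(d\sqrt{\zeta t}/\varepsilon)$ bits.

*Lower bounds.* We claim that every $(\varepsilon,\delta)$-sketch for the hard matrices needs at least $dD\log_2(r)/40$ bits, provided that
$$r\ge2,\qquad 820\,\varepsilon D\le\sqrt{wu},\qquad (2r)^u\delta\le1/40. \tag{7}$$

Choose all labels independently and uniformly. In the graph case, take $w=1$ and admit only the $r$ negative labels. Fix $h$ and $J$, and let $\pi=(\pi_{hj})_{j\in J}$. We guess $\pi$ by maximizing
$$\psi(\sigma)=\frac14\left(\frac{\widehat Q(e_h+y_\sigma)}{1+\varepsilon}-\frac{\widehat Q(e_h-y_\sigma)}{1-\varepsilon}\right).$$
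By (7), all these estimates are accurate with probability at least $0.95$. On that event, for every $\sigma$,
$$e_h^THy_\sigma-2\varepsilon\big(D+Q(y_\sigma)\big)\le\psi(\sigma)\le e_h^THy_\sigma. \tag{8}$$

The rows of hub $h$ contribute $\sum_g|g\cap J|^2/u\le w$ to $Q(y_\pi)$. Each other hub of the block contributes $1/r$ in expectation: cross terms vanish because the signs are independent, and there are none when $w=1$. Thus $\mathbb EQ(y_\pi)\le w+D\le2D$, and $Q(y_\pi)\le40D$ with probability at least $0.95$.

When both events hold, (5), (7) and (8) give
$$\psi(\pi)\ge\sqrt{wu}-82\varepsilon D\ge0.9\sqrt{wu}.$$
By the upper bound in (8), the maximizer $\widehat\sigma$ satisfies $\sum_{j\in J}\langle\pi_{hj},\widehat\sigma_j\rangle\ge0.9u$. It therefore agrees with $\pi$ in at least $0.9u$ positions. Averaged over all labels, the probability of a wrong guess is at most $0.19$.

Let $a\ge r$ be the number of possible values of a label. By Fano's inequality and concavity, the guesses carry on average at least
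$$0.81\log_2a-0.71\ge0.1\log_2r$$
bits of information per label. There are at least $dD/4$ labels. They are mutually independent and independent of any shared randomness, so the length of the sketch is at least the sum of these amounts. This proves the claim.

It remains to choose the parameters. Taking the median of a constant number of copies, we may replace $\delta$ by $\delta^{10}$. For (a), set $r=2$ and $\bar u=t$. For (b), set $r=\lfloor d^{1/4}/2\rfloor$ and $\bar u=t/\log d$. In both cases $\bar u\ge1$, and the last condition of (7) holds for every $u\le\bar u$.

Let $D$ be the largest power of four not exceeding
$$c_2\min\left\{\frac dr,\ \frac z{\varepsilon^2},\ \frac{\bar u}{\varepsilon^2},\ \frac{\sqrt{z\bar u}}\varepsilon\right\},$$
where $c_2$ is a small constant. Then $D\ge1$ when $d$ is large and $\varepsilon$ is small. Let $w$ and $u$ be the largest powers of four not exceeding $\min\{z-1,D\}$ and $\min\{\bar u,D\}$. We have
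$$32\,wu\ge\min\{z\bar u,\ zD,\ \bar uD,\ D^2\}\ge\varepsilon^2D^2\min\{1/c_2,\ 1/\varepsilon^2\},$$
so (7) holds. In case (a), the claim gives $\Omega(d\Psi)$ bits.

In case (b), $z/\varepsilon^2\le d^{3/4}\le d/r$ and $\log r=\Omega(\log d)$. The claim gives
$$\Omega\left(d\min\{\zeta/\varepsilon^2,\ t/\varepsilon^2,\ \sqrt{\zeta t}/\varepsilon\}\right)$$
bits. The middle term can be dropped because $t\ge\varepsilon^2\zeta$. ∎

Corollary 2 is the case $z=2$, $t=\log d$.

### Proof of Theorem 4

Give the batches level $0$, and give level $j+1$ to the result of merging two matrices of level $j$. The batch size will be at least $d$. Hence there are at most $L$ levels and at most $2^L$ merges, and the schedule of merges is deterministic.

(a) Use batches of $\lceil C_0d/\eta^2\rceil$ rows. All buffers are deterministic. The residuals of the merges telescope to $R=H-S^TS$, where $S$ stacks the final buffers. Covariances of independent Gaussians add, so the rows of the final $P$ are independent $\mathcal N(0,R/\ell)$ vectors.

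By (1) and induction, the Gram matrices created at any one level sum to at most $H$. The residuals from merging them therefore sum to at most $2\eta H$. Thus $R\preceq2L\eta H$, and by (2) the error is at most $14L\eta\sqrt{t/\ell}$. Take
$$\eta^2=\varepsilon\sqrt{z/(tL)}\le1,\qquad \ell=\lceil196L^{3/2}\sqrt{zt}/\varepsilon\rceil\ge t .$$
The error is at most $\varepsilon$, and the memory is $O(Ldz/\eta^2+d\ell)=O(L^{3/2}d\sqrt{zt}/\varepsilon)$.

(b) Take $\gamma=\varepsilon/(18\sqrt{Lt})$ and batches of $\lceil2d/\gamma\rceil$ rows. Fix $x$ with $Ax\ne0$, since otherwise the estimate is exact. Let $Z_j$ be the sum of $\|Mx\|^2$ over all matrices of level $j$ and all lower-level matrices that are never merged. Then $Z_0=Q(x)$, and $Z_L$ is the final estimate.

Expose the randomness one level at a time. The merges within a level are conditionally independent. By (3), $Z_{j+1}-Z_j$ has conditional variance proxy $20\gamma^2Z_j^2$. Stop at the first $j$ with $|Z_j-Z_0|>\varepsilon Z_0$. Before that time $Z_j\le2Z_0$, so the stopped sum of increments has variance proxy $80\gamma^2LZ_0^2$. The probability of stopping is therefore at most
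$$2\exp\left(-\frac{\varepsilon^2}{160\gamma^2L}\right)\le2\delta^2\le\delta/2 .$$

By (4) with $\rho=1/\gamma$, the probability that some merge returns more than $2d/\gamma$ rows is at most $2^Le^{-8Lt}\le\delta/2$. The algorithm declares failure if this happens. It thus never holds more than $O(Ld/\gamma)=O(L^{3/2}d\sqrt t/\varepsilon)$ rows. ∎
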